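# A short proof of the martingale characterization in regime-switching q-learning under Tsallis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhang, Li, Xiong and Zhang that characterizes the value function and the q-function of a Markov regime-switching system under Tsallis entropy. The q-function is identified by one limit in distribution at the initial time. A single verification lemma then yields both the value function and the optimality of the Tsallis policy. The argument covers continuous and discrete sampling together, and needs neither a policy improvement theorem nor an infinite-dimensional multiplier rule. We also determine the integrability conditions required for general sampled trajectories, and show by two examples that they cannot be omitted.

**Key words:** continuous-time reinforcement learning, q-learning, Markov regime-switching, Tsallis entropy, martingale characterization

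## 1. Introduction

Continuous-time reinforcement learning (RL) seeks to evaluate and improve policies from observed trajectories when the model coefficients are unknown. Wang et al. [12] formulated exploration as an entropy-regularized control problem. Within that framework, Jia and Zhou [7] introduced the q-function and characterized it, jointly with the value function, by a martingale condition. Drawing an independent action at every instant raises measurability problems (see Bender and Thuan [2]), and the erratum [8] restated the theory for actions drawn on a time grid.

The characterization has since been extended in several directions. Bo et al. [3] treated jump-diffusions under Tsallis entropy. Zhang et al. [14] treated regime-switching diffusions under Tsallis entropy, and their main result, Theorem 3.5, is the subject of this paper. Hu et al. [6] stated a Shannon-entropy version with grid sampling and a candidate value of polynomial growth, referring to [14] for the argument. Asero et al. [1] used backward equations to remove the smoothness of the candidate when the volatility is elliptic and uncontrolled.

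The proof in [14] has three main components.

- Following [7], the q-function is identified by contradiction. This uses an exit time, the time spent by the action in a small ball, and a locally uniform lower bound on the probability of that ball. Liu [10] has a shorter form of this step for grid sampling, which relies on the first action being held over the first grid cell.
- The entropy-regularized maximizer is derived from Karush–Kuhn–Tucker conditions in $L^1$, together with an analysis of the limit $p\downarrow1$.
- Optimality is deduced from a policy improvement theorem and the exploratory Hamilton–Jacobi–Bellman (HJB) equation.

We replace the first component by the observation that a limit in distribution of zero random variables is zero (Proposition 3.2). This needs no neighborhoods, exit times or probability estimates, and the action need not be held constant. The second component becomes an inequality in one real variable. The third is not needed, because the lemma that identifies the value function also proves optimality.

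The reduction to a local martingale of finite variation comes from [7] and is also used in [10, 14]. The verification argument is classical (Fleming and Soner [4]). The inequality is the usual convex duality for regularized control (see Geist et al. [5]). The contribution here is the identification step, the shorter route through these ingredients, and the examples.

One point about the statement needs care. In [14], the sampled state is defined by the controlled equation, and Theorem 3.5 says that it also solves the exploratory equation. With this wording, we prove the theorem as stated, with true martingales and no growth hypothesis (Corollary 3.4). However, this wording forces the drift and covariance to be independent of the action. Our main result, Theorem 3.3, therefore asks only that the state solve the controlled equation. In that generality the statement is false without two integrability conditions. Each condition is necessary for the corresponding conclusion, so no valid case is lost.

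Section 2 sets up the problem and proves two lemmas. Section 3 proves the characterization. Section 4 contains the examples, which are not used in the proof, and Section 5 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1. Exploratory formulation and sampled trajectories

Fix $T>0$, $\beta\ge0$, $\gamma\ge0$, $p\ge1$ and a Borel action set $\mathcal A\subset\mathbb R^m$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. It carries an $n$-dimensional $\mathbb F$-Brownian motion $W$ and an independent right-continuous $\mathbb F$-Markov chain $\alpha$ on $\mathcal M=\{1,\dots,L\}$ with generator $(q_{ij})$. The filtration may also contain the randomness used to draw actions.

Write $z=(t,x,i)$, and set
$$D=[0,T)\times\mathbb R^d\times\mathcal M,\qquad \bar D=[0,T]\times\mathbb R^d\times\mathcal M .$$
For a progressively measurable action process $(a_s)$, the controlled equation is
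$$dX_s=b(Z_s,a_s)\,ds+\sigma(Z_s,a_s)\,dW_s,\qquad Z_s:=(s,X_s,\alpha_s),\qquad Z_t=z. \tag{1}$$
A function has *polynomial growth* if its absolute value is at most $C(1+|x|^c)$, or $C(1+|x|^c+|a|^c)$ when it depends on $a$. The standing assumption is that of [14].

**Assumption 2.1.** The coefficients $b,\sigma$, the running reward $r(z,a)$ and the terminal reward $h(x)$ are continuous. Uniformly in the other variables, $b$ and $\sigma$ are Lipschitz in $x$ and satisfy $|b|+|\sigma|\le C(1+|x|)$. The rewards have polynomial growth.

The Tsallis entropy is built from $l_p(y)=(1-y^{p-1})/(p-1)$ for $p>1$ and $l_1(y)=-\ln y$. Put $\phi(y)=y\,l_p(y)$, with $\phi(0)=0$. This function is concave on $[0,\infty)$.

For a measurable family $\mu(\cdot|z)$ of probability densities on $\mathcal A$, define
$$\tilde b^\mu(z)=\int_{\mathcal A}b(z,a)\mu(a|z)\,da,\qquad \Sigma^\mu(z)=\int_{\mathcal A}\sigma\sigma^\top(z,a)\mu(a|z)\,da,$$
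$$R^\mu(z)=\int_{\mathcal A}\big[r(z,a)\mu(a|z)+\gamma\phi(\mu(a|z))\big]\,da .$$
The exploratory equation, driven by a $d$-dimensional Brownian motion $\widetilde W$ independent of $\alpha$, is
$$d\widetilde X_s=\tilde b^\mu(\widetilde Z_s)\,ds+\Sigma^\mu(\widetilde Z_s)^{1/2}\,d\widetilde W_s,\qquad \widetilde Z_s:=(s,\widetilde X_s,\alpha_s),\qquad \widetilde Z_t=z. \tag{2}$$

**Definition 2.2.** The family $\mu$ is a *policy* if:

- (a) equation (2) has a unique solution for every $z$;
- (b) the entropy $\int\phi(\mu(a|z))\,da$ and all moments $\int|a|^k\mu(a|z)\,da$ have polynomial growth.

A policy is *admissible*, written $\mu\in\Pi$, if in addition:

- (c) each $\mu(\cdot|z)$ has support $\mathcal A$;
- (d) in total variation, $z\mapsto\mu(\cdot|z)$ is continuous, and uniformly Lipschitz in $x$.

Thus $\Pi$ is the admissible class of [14]. The value function of a policy is
$$J^\mu(z)=\mathbb E\Big[\int_t^Te^{-\beta(s-t)}R^\mu(\widetilde Z_s)\,ds+e^{-\beta(T-t)}h(\widetilde X_T)\Big].$$

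We need only one property of the sampling mechanism.

**Definition 2.3.** A solution $(Z_s,a_s)$ of (1) is a *trajectory sampled from $\mu$* if, for each $s\in[t,T)$, there is a deterministic $\delta(s)\in[t,s]$ such that
$$\mathbb P(a_s\in B)=\mathbb E\int_B\mu(a|Z_{\delta(s)})\,da\qquad\text{for all Borel }B\subset\mathcal A. \tag{3}$$

Continuous sampling, as in [7, 14], gives (3) with $\delta(s)=s$. Grid sampling, as in [8], gives (3) with $\delta(s)$ the last grid point not exceeding $s$. Grid trajectories always exist: one draws an action using a fresh uniform variable and solves (1) cell by cell.

Two standard facts of stochastic calculus will be used.

*Moments.* The coefficients of (1) and (2) have linear growth. For $k\ge2$, apply the Burkholder–Davis–Gundy and Gronwall inequalities up to the exit from a ball, and let the radius increase. This gives
$$\mathbb E\sup_{t\le s\le T}|X_s|^k+\mathbb E\sup_{t\le s\le T}|\widetilde X_s|^k\le C_k(1+|x|^k). \tag{4}$$
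Hence $J^\mu$ has polynomial growth. By (3), (4) and Definition 2.2(b), we also have $\mathbb E\int_t^T|r(Z_s,a_s)|\,ds<\infty$ along every sampled trajectory.

*Itô's formula.* Let $\mathcal C$ be the class of continuous functions on $\bar D$ that are $C^{1,2}$ on $D$. For $v\in\mathcal C$, put
$$\mathcal Lv(z,a)=v_t+b\cdot v_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top v_{xx})+\sum_{j=1}^Lq_{ij}v(t,x,j)-\beta v,$$
and $\mathcal L^\mu v(z)=\int_{\mathcal A}\mathcal Lv(z,a)\mu(a|z)\,da$. By Itô's formula for switching diffusions (see [13]), the processes
$$e^{-\beta s}v(Z_s)-\int_t^se^{-\beta u}\mathcal Lv(Z_u,a_u)\,du,\qquad e^{-\beta s}v(\widetilde Z_s)-\int_t^se^{-\beta u}\mathcal L^\mu v(\widetilde Z_u)\,du \tag{5}$$
are local martingales. Throughout, local martingales are taken on $[t,T)$, with localizing times increasing to $T$. In (5) one may take $\tau_k$, for large $k$, to be the minimum of $T-1/k$ and the first time the state has norm at least $k$.

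### 2.2. The entropy maximizer and verification

**Lemma 2.4.** Let $\gamma>0$. Let $\pi,\mu$ be probability densities on $\mathcal A$ with finite entropy, and let $g$ be integrable under both. Suppose that, for some $\psi\in\mathbb R$,
$$\pi(a)=\begin{cases}\Big(\dfrac{p-1}{p\gamma}\Big)^{\frac1{p-1}}\Big(g(a)+\dfrac{\gamma}{p-1}+\psi\Big)_+^{\frac1{p-1}},&p>1,\\[2mm] \exp\big((g(a)+\psi)/\gamma-1\big),&p=1.\end{cases} \tag{6}$$
Then
$$\int_{\mathcal A}[g\mu+\gamma\phi(\mu)]\,da\le\int_{\mathcal A}[g\pi+\gamma\phi(\pi)]\,da .$$

*Proof.* Fix $a$. The concave function $y\mapsto(g(a)+\psi)y+\gamma\phi(y)$ has derivative
$$g(a)+\psi+\frac{\gamma(1-py^{p-1})}{p-1}\quad(p>1),\qquad g(a)+\psi-\gamma(1+\ln y)\quad(p=1).$$
By (6), the derivative at $y=\pi(a)$ is zero if $\pi(a)>0$ and nonpositive if $\pi(a)=0$. Thus $\pi(a)$ is a maximizer on $[0,\infty)$. Compare with $y=\mu(a)$ and integrate. The terms containing $\psi$ cancel. ∎

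For $p=1$, (6) is the Gibbs density proportional to $e^{g/\gamma}$, which is also how [14] interprets that case.

**Lemma 2.5.** Let $\mu$ be a policy, and let $v\in\mathcal C$ have polynomial growth, with $v(T,x,i)=h(x)$. If $\mathcal L^\mu v+R^\mu\le0$ on $D$, then $v\ge J^\mu$. If $\mathcal L^\mu v+R^\mu=0$ on $D$, then $v=J^\mu$.

*Proof.* Stopping the second process in (5) at $\tau_k$ gives
$$e^{-\beta t}v(z)\ge\mathbb E\Big[e^{-\beta\tau_k}v(\widetilde Z_{\tau_k})+\int_t^{\tau_k}e^{-\beta u}R^\mu(\widetilde Z_u)\,du\Big],$$
with equality in the second case. The bracket is dominated by $C(1+\sup_s|\widetilde X_s|^c)$, which is integrable by (4). Almost surely the chain does not jump at $T$, so $\widetilde Z_{\tau_k}\to\widetilde Z_T$. The right side therefore tends to $e^{-\beta t}J^\mu(z)$. ∎

## 3. The q-function and Its Martingale Characterization under Tsallis Entropy

**Definition 3.1.** If $J^\pi\in\mathcal C$, the *q-function* of the policy $\pi$ is
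$$q^\pi=\mathcal LJ^\pi+r\quad\text{on }D\times\mathcal A .$$

This is the definition in [14] with the Hamiltonian written out. Derivatives are assumed only for $t<T$, so identities involving $q^\pi$ at $t=T$ are understood by continuous extension.

The next proposition is the key step.

**Proposition 3.2.** Let $\mu\in\Pi$ and $z\in D$, and let $f:D\times\mathcal A\to\mathbb R$ be continuous. Suppose that $\int_t^sf(Z_u,a_u)\,du$ is a local martingale along some trajectory sampled from $\mu$ and started at $z$. Then $f(z,a)=0$ for every $a\in\mathcal A$.

*Proof.* A continuous local martingale of finite variation is constant [11, Chapter IV, §1]. Hence $f(Z_s,a_s)=0$ for $ds\otimes d\mathbb P$-almost every $(s,\omega)$. We can therefore choose deterministic times $s_k\downarrow t$ such that $f(Z_{s_k},a_{s_k})=0$ almost surely.

By right-continuity, both $Z_{s_k}$ and $Z_{\delta(s_k)}$ tend to $z$ almost surely. By (3), Definition 2.2(d) and bounded convergence, $a_{s_k}$ converges in distribution to a variable $\xi$ with density $\mu(\cdot|z)$. Since $z$ is deterministic and $f$ is continuous, Slutsky's theorem gives
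$$0=f(Z_{s_k},a_{s_k})\ \Longrightarrow\ f(z,\xi).$$
Thus the relatively open set $\{a:f(z,a)\ne0\}$ has $\mu(\cdot|z)$-measure zero. By full support, it is empty. ∎

Now fix a policy $\pi$, a function $\hat J\in\mathcal C$ and a continuous function $\hat q$ on $\bar D\times\mathcal A$. As in [14], assume that for all $z$,
$$\hat J(T,x,i)=h(x),\qquad \int_{\mathcal A}\big[\hat q(z,a)+\gamma l_p(\pi(a|z))\big]\pi(a|z)\,da=0. \tag{7}$$
Along a sampled trajectory, set
$$I_s=\int_t^se^{-\beta u}\hat q(Z_u,a_u)\,du,\qquad M_s=e^{-\beta s}\hat J(Z_s)+\int_t^se^{-\beta u}r(Z_u,a_u)\,du-I_s .$$
We say that $I$ is of *class (D)* if it is defined on $[t,T]$ and its values at stopping times are uniformly integrable. This holds whenever $\mathbb E\int_t^T|\hat q(Z_u,a_u)|\,du<\infty$, and in particular when $\hat q$ has polynomial growth.

**Theorem 3.3.** Under Assumption 2.1 and (7), the following hold for every $p\ge1$.

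**(i)** Let $\pi\in\Pi$. Then $(\hat J,\hat q)=(J^\pi,q^\pi)$ if and only if $\hat J$ has polynomial growth and, from every $z\in D$, $M$ is a local martingale along some (equivalently, every) trajectory sampled from $\pi$.

**(ii)** Suppose that $(\hat J,\hat q)=(J^\pi,q^\pi)$. Then $\hat J$ has polynomial growth and solves $\mathcal L^\pi\hat J+R^\pi=0$. Along every trajectory sampled from any $\pi'\in\Pi$, $M$ is a local martingale. It is a martingale on $[t,T]$ if and only if $I$ is of class (D).

**(iii)** Suppose that $\hat J$ has polynomial growth. Suppose also that there is $\pi'\in\Pi$ such that, from every $z\in D$, $M$ is a local martingale along some trajectory sampled from $\pi'$. Then $(\hat J,\hat q)=(J^\pi,q^\pi)$.

**(iv)** Suppose that $(\hat J,\hat q)=(J^\pi,q^\pi)$ and $\gamma>0$. If each $\pi(\cdot|z)$ has the form (6), with $g=\hat q(z,\cdot)$ and some $\psi=\psi(z)$, then $\hat J=J^\pi\ge J^\mu$ for every policy $\mu$. Thus $\pi$ is optimal and $\hat J$ is the optimal value function.

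*Proof.* Put $f=\mathcal L\hat J+r-\hat q$, which is continuous on $D\times\mathcal A$. By (5),
$$M_s-\int_t^se^{-\beta u}f(Z_u,a_u)\,du\quad\text{is a local martingale.} \tag{8}$$
Moreover, if $f=0$, then for every policy $\mu$,
$$\mathcal L^\mu\hat J+R^\mu=\int_{\mathcal A}[\hat q\mu+\gamma\phi(\mu)]\,da, \tag{9}$$
and by (7) the right side vanishes for $\mu=\pi$.

(ii) Here $f=0$ by Definition 3.1. The growth bound, the equation and the local martingale property follow from (4), (9) and (8), respectively. A local martingale that is almost surely continuous at $T$ is a martingale on $[t,T]$ exactly when it is of class (D). By the moment bounds, $\sup_s|M_s+I_s|$ is integrable. Hence $M$ is of class (D) exactly when $I$ is.

(iii) By (8), Proposition 3.2 applies to the function $e^{-\beta t}f(z,a)$, so $f=0$. Then (9) and Lemma 2.5 give $\hat J=J^\pi$. The identity $f=0$ now reads $\hat q=q^\pi$.

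(i) Take $\pi'=\pi$ in (ii) and (iii).

(iv) Again $f=0$. For fixed $z\in D$, the function $\hat q(z,\cdot)=\mathcal L\hat J(z,\cdot)+r(z,\cdot)$ grows polynomially in $a$, so it is integrable under every policy. By Lemma 2.4, the right side of (9) is at most its value at $\mu=\pi$, which is zero. Lemma 2.5 gives $\hat J\ge J^\mu$. ∎

We next recover the wording of [14, Theorem 3.5], in which the sampled state also solves the exploratory equation. Both integrability conditions are then automatic.

**Corollary 3.4.** Assume (7), with no growth condition on $\hat J$ or $\hat q$, and let $\pi'\in\Pi$. For each $z\in D$, suppose we are given a trajectory sampled from $\pi'$ whose state also solves (2) under $\pi'$. Then $(\hat J,\hat q)=(J^\pi,q^\pi)$ if and only if $M$ is a martingale on $[t,T]$ along each of these trajectories.

*Proof.* Subtracting (2) from (1) shows that $\int_t^s(b-\tilde b^{\pi'})\,du$ is a local martingale. Comparing quadratic variations gives $\int_t^s(\sigma\sigma^\top-\Sigma^{\pi'})\,du=0$. The averaged coefficients are continuous, by Assumption 2.1 and Definition 2.2(d). Proposition 3.2, applied to each entry, shows that $b$ and $\sigma\sigma^\top$ do not depend on $a$. Hence $\mathcal L=\mathcal L^\pi$, and the state solves (2) under $\pi$ as well.

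Either side of the claimed equivalence implies $f=0$, by Definition 3.1 or by (8) and Proposition 3.2. Then (9) gives
$$r-\hat q=-\mathcal L^\pi\hat J=R^\pi .$$
In particular, $\hat q$ has polynomial growth. If $(\hat J,\hat q)=(J^\pi,q^\pi)$, then $M$ is a martingale by Theorem 3.3(ii). Conversely, if $M$ is a martingale, the identity $M_t=\mathbb EM_T$ says that $\hat J(z)=J^\pi(z)$, and $f=0$ gives $\hat q=q^\pi$. ∎

The two directions of the corollary are parts (ii) and (iii) of [14, Theorem 3.5], and the case $\pi'=\pi$ is part (i). The final optimality assertion of that theorem is Theorem 3.3(iv).

**Remark 3.5.** The growth hypothesis is also automatic in the setting used in the proof of part (i) in [14], where the action is integrated out. Suppose that $Z_s$ has the law of $\widetilde Z_s$, and that $a_s$ has conditional density $\pi(\cdot|Z_s)$ given $Z_s$. Suppose also that $\mathbb E\int_t^T|\hat q(Z_u,a_u)|\,du<\infty$, so that Fubini's theorem applies. If $M$ is a martingale, then (7) turns $M_t=\mathbb EM_T$ into $\hat J=J^\pi$, which has polynomial growth. In this setting, too, part (i) therefore holds with true martingales and no growth hypothesis on $\hat J$.

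**Remark 3.6.** In parts (ii)–(iv), the target policy $\pi$ need not have full support. This matters for $p>1$, where (6) often has compact support and so falls outside $\Pi$ when $\mathcal A=\mathbb R^m$. Such a policy can still be evaluated, and shown to be optimal, from trajectories of any admissible $\pi'$.

## 4. Examples

By Theorem 3.3(ii), polynomial growth of $\hat J$ is necessary for $\hat J=J^\pi$. The class (D) condition is then necessary for $M$ to be a martingale. We now show that neither condition follows from the other hypotheses when the state is only required to solve (1).

In both examples, $d=n=L=1$, $\mathcal A=\mathbb R$, $b=0$ and $\beta=0$. The policy is $\pi(a|x)=\rho(a-x)$, where $\rho$ is the density proportional to $e^{-y^6}$. Its entropy is a constant $\eta$, and it is Lipschitz in total variation because $\rho'\in L^1$. The function $\kappa:=\Sigma^\pi$ will be smooth, positive and bounded. Hence (2) is well posed and $\pi\in\Pi$. Actions are sampled from $\pi$ on an arbitrary finite grid.

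**Example 4.1 (a martingale with the wrong value function).** Let
$$\sigma(x,a)=(1-|x-a|)_+,\qquad h=0,\qquad r=-\gamma\eta .$$
Then $\kappa$ is a positive constant and $J^\pi=0$.

Tychonoff's example [9, §7.1] is a smooth function $w(\theta,x)$ on $\mathbb R^2$ that satisfies $w_\theta=w_{xx}$, vanishes for $\theta\le0$, and has $w(\theta,0)=e^{-1/\theta^2}$ for $\theta>0$. Set
$$\hat J(t,x)=w\big(\kappa(T-t)/2,\,x\big),\qquad \hat q=\tfrac12(\sigma^2-\kappa)\hat J_{xx}-\gamma\eta .$$
Then (7) holds and $\hat q=\mathcal L\hat J+r$, so $M$ is a local martingale.

While an action $a$ is held, every point outside $(a-1,a+1)$ is absorbing, by pathwise uniqueness. The state therefore moves by at most $2$ in each grid cell. It follows that $M$ is bounded, so it is a martingale from every starting point and on every grid. Nevertheless, $\hat J(t,0)>0=J^\pi(t,0)$ for $t<T$.

**Example 4.2 (the correct pair without a true martingale).** Let
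$$\sigma(a)=\min\{1,(2-|a|)_+\},\qquad h(x)=\sin\big(e^{x^4}\big),\qquad r=-\tfrac12\kappa h''-\gamma\eta .$$
For $|x|\ge2$ we have $\kappa(x)\le Ce^{-(|x|-2)^6}$, while $|h''(x)|\le C(1+x^6)e^{2x^4}$. Thus $r$ is bounded and Assumption 2.1 holds. Lemma 2.5 gives $J^\pi=h$. Take $(\hat J,\hat q)=(J^\pi,q^\pi)$, start at $t=x=0$, and let $t_1>0$ be the next grid point.

The event $\{|a_0|\le1\}$ has positive probability and is independent of $W$. On this event,
$$M_s-M_0=N_s:=\int_0^sh'(W_u)\,dW_u,\qquad s\le t_1 .$$
Suppose that $M$ is a martingale. Doob's inequality gives $\mathbb P(\sup_{s\le t_1}|N_s|>\lambda)\le C/\lambda$, so $\mathbb E\sup_{s\le t_1}|N_s|^{1/2}<\infty$. Jensen's inequality and the Burkholder–Davis–Gundy inequality with exponent $1/2$ [11, Chapter IV, §4] then give
$$\int_0^{t_1}\mathbb E|h'(W_u)|^{1/2}\,du\le t_1^{3/4}\,\mathbb E\langle N\rangle_{t_1}^{1/4}<\infty .$$

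On the other hand, for each $u>0$ and all large $x$,
$$|h'(x)|^{1/2}e^{-x^2/(2u)}\ge4x^3\big|\cos\big(e^{x^4}\big)\big| .$$
The substitution $y=e^{x^4}$ turns the integral of the right side into $\int^\infty|\cos y|\,dy/y=\infty$. Hence $\mathbb E|h'(W_u)|^{1/2}=\infty$ for every $u>0$, a contradiction. So $M$ is not a martingale, although $\sigma$, $r$, $h$ and $J^\pi$ are all bounded.

## 5. Conclusion

The martingale condition amounts to the pointwise identity $\hat q=\mathcal L\hat J+r$, which involves no policy. A limit in distribution at the initial time establishes this identity under either sampling convention. Averaging it under the target policy identifies the value function. When the target has the Tsallis form, averaging it under a competing policy proves optimality. The entropy index enters only through the one-variable inequality of Lemma 2.4.
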